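\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{la}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{numba}[prop]{}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\title{Estimates for deep compositions of diffeomorphisms\\ by the product rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual network is a composition of maps of the form $\id+f_j$. Celledoni, Gl\"ockner, Riseth and Schmeding bounded its $C^k$-distance from the identity in terms of $\sum_j\|f_j\|_{C^k}$, uniformly in the depth. In this paper, we give a short proof of their estimate which needs only the first-order chain rule and the product rule. The proof removes their smallness assumption and lowers their constants, which are Schr\"oder numbers, to $(k-1)!$. We also shorten the proofs of the invertibility criteria behind their universal approximation result.
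\end{abstract}

\section{Introduction}

Complicated deformations of a domain $\Omega\subseteq\R^d$ are often built from many small ones. For the reparametrization of curves and surfaces, Celledoni, Gl\"ockner, Riseth and Schmeding~\cite{CGRS} use networks
\begin{equation}\label{network}
\phi=(\id_\Omega+f_L)\circ\cdots\circ(\id_\Omega+f_1)
\end{equation}
whose layers are diffeomorphisms of $\Omega$. Their main estimate \cite[Proposition~4.1]{CGRS} controls such a network regardless of its depth~$L$. It reads
\begin{equation}\label{old}
\|\phi-\id_\Omega\|_{C^k}\le M_k\,e^{ks}s
\qquad\text{if}\quad s:=\|f_1\|_{C^k}+\cdots+\|f_L\|_{C^k}\le 1,
\end{equation}
where the integers $M_k$ are defined by a recursion over set partitions.

In this article, we deduce \eqref{old} from a stronger inequality which is easier to prove. Let $p:=\prod_j(1+\|f_j\|_{C^k})$. We show that, for $m<k$, the $m$th derivative of $\phi'-I$ is bounded by $(p-1)\,m!\,p^m$, where $I$ is the identity matrix. With bounds of this shape, all terms in the product rule have the same size, and the bound reproduces itself when a layer is added.

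The other theoretical result of~\cite{CGRS} says that layers with $\Lip(f_j)<1$ and suitable boundary behavior are diffeomorphisms, and hence generate the identity component of the diffeomorphism group. We include short proofs of this as well.

\subsection{Related work}

The only earlier proof of \eqref{old} known to us is the one in \cite[Section~4 and Appendix~A]{CGRS}, which rests on Fa\`a di Bruno's formula. The estimate is a quantitative form of local $\mu$-convexity, a property of infinite-dimensional Lie groups studied by Gl\"ockner~\cite{Glo12} and Hanusch~\cite{Han}. Exact formulas for the derivatives of a long composition, indexed by nested partitions, are given by Licht~\cite{Licht}.

Our tools are classical. The numbers $m!\,p^m$ are the derivatives at $t=0$ of $(1-pt)^{-1}$, the usual comparison function in Cauchy's method of majorants (see~\cite{KP}). Estimating $g\circ\phi$ by applying the product rule to $(g'\circ\phi)\,\phi'$ is also a known device. For instance, it underlies the bound $m!\,CD^m$ for a composition of two maps in Mathlib~\cite{mathlib}, and Step~1 of our proof is that argument. What we add is the induction hypothesis \eqref{hyp}, which passes through arbitrarily many layers.

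The invertibility criteria are \cite[Lemma~3.1 and Proposition~3.4]{CGRS}. The second was extended to polytopes in \cite[Proposition~1.5]{Glo22}; both papers prove it by an induction on the dimension and a connectedness argument. We adapt two standard arguments from proofs of the inverse function theorem instead: the contraction principle, used for residual layers on $\R^d$ in~\cite{Beh}, and minimization of the distance to a target point, as in~\cite{Spivak}.

\subsection{Structure of the article}

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:layers} deals with invertibility and universal approximation. Section~\ref{sec:est} contains the complete proof of the main estimate and does not depend on Section~\ref{sec:layers}. Section~\ref{sec:disc} compares it with the original proof. Appendix~\ref{app} adds an example on the size of the constant.

\section{Background and notation}\label{sec:back}

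Throughout, $E:=\R^d$ carries an arbitrary norm, and $\Omega\subseteq E$ is compact and convex with non-empty interior. Let $F$ be a finite-dimensional normed space. We call $g\colon\Omega\to F$ a $C^k$-map, where $0\le k\le\infty$, if it is the restriction of a $C^k$-map on an open neighborhood of~$\Omega$. Its derivative $g^{(m)}(x)$ is an $m$-linear map $E^m\to F$, and we put
\[
|g|_0:=\max_{x\in\Omega}\|g(x)\|,\qquad
|g|_m:=\max_{x\in\Omega}\|g^{(m)}(x)\|_{\op},\qquad
\|g\|_{C^k}:=\max_{0\le m\le k}|g|_m .
\]
These are the $C^k$-norms of~\cite{CGRS}. Convexity of $\Omega$ gives $\Lip(g)=|g|_1$. We regard $g'$ as a map into the space $\cL(E,F)$ of linear maps with the operator norm, so that
\begin{equation}\label{shift}
|g'|_m=|g|_{m+1}\qquad\text{and}\qquad \|g'\|_{C^m}\le\|g\|_{C^{m+1}}.
\end{equation}
The smooth diffeomorphisms of $\Omega$ form a topological group $\Diff(\Omega)$ in the $C^\infty$-topology. Those which fix every boundary point form the subgroup $\Diff_\partial(\Omega)$; see \cite{GN,Glo22} for more on these groups.

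\section{Theoretical justification of the layers}\label{sec:layers}

In this section, $f\colon\Omega\to E$ is smooth with $\Lip(f)<1$, and $\phi:=\id_\Omega+f$ is a single layer. Then $\phi$ is injective and each $\phi'(x)=I+f'(x)$ is invertible. A smooth extension of $\phi$ is thus a local diffeomorphism near $\Omega$ which is injective on the compact set $\Omega$. It is therefore injective on an open neighborhood of $\Omega$, and has a smooth inverse there. To prove that $\phi\in\Diff(\Omega)$, it remains only to show that $\phi(\Omega)=\Omega$.

\subsection{Layers fixing the boundary}

\begin{la}\label{boundary}
If $f$ vanishes on $\partial\Omega$, then $\phi\in\Diff_\partial(\Omega)$.
\end{la}

\begin{proof}
Extend $f$ by zero to $E$. This does not increase the Lipschitz constant, since a segment from $\Omega$ to its complement meets $\partial\Omega$. For each $y\in E$, the contraction $x\mapsto y-f(x)$ has exactly one fixed point, so $\id_E+f$ is a bijection of $E$. It is the identity outside $\Omega$, and hence maps $\Omega$ onto $\Omega$.
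\end{proof}

\subsection{Layers on a cube}

Let $\Omega=[0,1]^d$. In this subsection, subscripts denote coordinates. We call $f$ \emph{tangent to the boundary} if $f_i(x)=0$ whenever $x_i\in\{0,1\}$.

\begin{prop}\label{cube}
If $f$ is tangent to the boundary, then $\phi$ belongs to the identity component of $\Diff(\Omega)$.
\end{prop}

\begin{proof}
If $x_i\in\{0,1\}$, then $\partial_jf_i(x)=0$ for all $j\ne i$. Hence $\partial_if_i(x)$ is an eigenvalue of $f'(x)$ and has modulus less than~$1$. So, for all $v\in E$,
\begin{equation}\label{sign}
x_i\in\{0,1\}\quad\Longrightarrow\quad
(\phi'(x)v)_i=(1+\partial_if_i(x))\,v_i\ \text{ is a positive multiple of }v_i .
\end{equation}

Let $\phi_j$ attain its maximum or minimum at $x$, and put $v:=\phi'(x)^{-1}e_j$, with $e_j$ the $j$th standard basis vector. If $0<x_j<1$, then \eqref{sign} gives $x+tv\in\Omega$ for small $|t|$. This is impossible, since $t\mapsto\phi_j(x+tv)$ has derivative~$1$ at $t=0$. Thus $\phi_j(x)=x_j\in\{0,1\}$, which proves $\phi(\Omega)\subseteq\Omega$.

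Given $y\in\Omega$, let $x\in\Omega$ minimize $\|\phi(x)-y\|$, and put $v:=\phi'(x)^{-1}(y-\phi(x))$. By \eqref{sign}, we have $v_i\ge0$ if $x_i=0$, and $v_i\le0$ if $x_i=1$. For small $t>0$ we therefore have $x+tv\in\Omega$, and
$\phi(x+tv)-y=(1-t)(\phi(x)-y)+o(t)$.
Minimality forces $\phi(x)=y$.

Thus $\phi\in\Diff(\Omega)$. The same holds for $\id_\Omega+tf$ with $0\le t\le1$, and this path joins $\id_\Omega$ to~$\phi$.
\end{proof}

Universal approximation follows as in~\cite{CGRS}. The layers of Lemma~\ref{boundary} form an identity neighborhood in $\Diff_\partial(\Omega)$. Those of Proposition~\ref{cube} form one in $\Diff([0,1]^d)$: a diffeomorphism of the cube permutes the facets (see \cite[proof of Lemma~5.5]{Glo22}), so it preserves each of them if it is close to the identity. In a topological group, the finite products of elements of a symmetric identity neighborhood form an open and closed subgroup. Hence, in both groups, every element of the identity component is a finite composition of such layers.

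\section{Estimates for multiple compositions}\label{sec:est}

We turn to the main estimate. The layers need not be small or invertible, and no boundary condition is imposed.

\begin{prop}\label{main}
Let $k,L\ge1$, and let $f_1,\dots,f_L\colon\Omega\to E$ be $C^k$-maps such that each $\id_\Omega+f_j$ maps $\Omega$ into itself. Let $\phi$ be the composition \eqref{network}, and put
\[
p:=\prod_{j=1}^L\big(1+\|f_j\|_{C^k}\big),\qquad s:=\sum_{j=1}^L\|f_j\|_{C^k}.
\]
Then
\begin{equation}\label{new}
\|\phi-\id_\Omega\|_{C^k}\;\le\;(k-1)!\,p^{k-1}(p-1)\;\le\;(k-1)!\,e^{ks}s .
\end{equation}
\end{prop}

The counterpart for $k=0$ is immediate. The $j$th layer moves each point by at most $|f_j|_0$, so
\begin{equation}\label{zero}
|\phi-\id_\Omega|_0\le|f_1|_0+\cdots+|f_L|_0 .
\end{equation}

The constants of~\cite{CGRS} are $M_0:=M_1:=1$ and $M_k:=\sum_P\prod_{J\in P}M_{|J|}$ for $k\ge2$, where $P$ runs through the partitions of $\{1,\dots,k\}$ into at least two blocks. Keeping only the partitions into $\{i\}$ and its complement, for $1\le i\le k-1$, gives $M_k\ge(k-1)M_{k-1}$. Hence $M_k\ge(k-1)!$, and \eqref{new} and \eqref{zero} yield the following.

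\begin{cor}[{cf.\ \cite[Proposition~4.1]{CGRS}}]\label{cor}
For all $k\ge0$ and all $f_1,\dots,f_L$ as above, we have $\|\phi-\id_\Omega\|_{C^k}\le M_k\,e^{ks}s$. In particular, $\|\phi-\id_\Omega\|_{C^k}\le M_k\,e^k s$ if $s\le1$.
\end{cor}

The two sequences of constants begin as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|}\hline
$k$ & 1&2&3&4&5&6&7&8\\\hline
$M_k$ & 1&1&4&26&236&2752&39208&660032\\\hline
$(k-1)!$ & 1&1&2&6&24&120&720&5040\\\hline
\end{tabular}
\end{center}

\begin{rem}
Corollary~\ref{cor} includes the variants for $C^k$-diffeomorphisms and for the cube in \cite[Remarks~4.3 and~4.5]{CGRS}. For $k=1$, the proof of \eqref{hyp} below works unchanged with $|f_j|_1$ in place of $\|f_j\|_{C^1}$. This gives the bound $\Lip(\phi-\id_\Omega)\le\prod_j(1+\Lip(f_j))-1$ of \cite[Remark~4.4]{CGRS}.
\end{rem}

The proof uses the product rule in the following form.

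\begin{numba}
Let $u\colon\Omega\to\cL(E,F)$ and $v\colon\Omega\to\cL(E,E)$ be $C^m$-maps, with pointwise product $uv$. If $|u|_i\le\alpha\, i!\,p^i$ and $|v|_i\le\beta\, i!\,p^i$ for $0\le i\le m$, then
\begin{equation}\label{leibniz}
|uv|_m\le\sum_{i=0}^m\binom mi|u|_i\,|v|_{m-i}\le(m+1)\,\alpha\beta\,m!\,p^m .
\end{equation}
Indeed, each of the $m$ directional derivatives falls on either $u$ or $v$, which gives the first inequality. Each of the $m+1$ summands is at most $\alpha\beta\,m!\,p^m$.
\end{numba}

\begin{proof}[Proof of Proposition~\ref{main}]
We show by induction on $L$ that
\begin{equation}\label{hyp}
|\phi'-I|_m\le(p-1)\,m!\,p^m\qquad\text{for }0\le m<k .
\end{equation}
This suffices. By \eqref{shift}, it bounds the derivatives of $\phi-\id_\Omega$ of orders $1,\dots,k$ by $(k-1)!\,p^{k-1}(p-1)$, while $|\phi-\id_\Omega|_0\le s\le p-1$ by \eqref{zero}. The second inequality in \eqref{new} follows from $p\le e^s$ and $e^s-1\le e^ss$.

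For $L=0$ we have $\phi=\id_\Omega$ and $p=1$, so \eqref{hyp} holds. Assume now that it holds for $\phi$ and $p$. Then also $|\phi'|_m\le p\cdot m!\,p^m$ for $0\le m<k$.

\emph{Step 1: composing with $\phi$.} For $0\le m<k$ and every $C^m$-map $g$ from $\Omega$ to any finite-dimensional normed space,
\begin{equation}\label{comp}
|g\circ\phi|_m\le\|g\|_{C^m}\,m!\,p^m .
\end{equation}
This is clear for $m=0$. If it holds up to order $m$, we apply it to $g'$ and obtain from \eqref{leibniz}
\[
|g\circ\phi|_{m+1}=|(g'\circ\phi)\,\phi'|_m
\le(m+1)\,\|g'\|_{C^m}\,p\cdot m!\,p^m
\le\|g\|_{C^{m+1}}(m+1)!\,p^{m+1}.
\]

\emph{Step 2: adding a layer.} Let $\psi:=(\id_\Omega+f)\circ\phi$, $a:=\|f\|_{C^k}$ and $q:=(1+a)p$. By Step~1, the map $A:=f'\circ\phi$ satisfies $|A|_m\le a\,m!\,p^m$ for $m<k$. The chain rule gives
\[
\psi'-I=(\phi'-I)+A+A\,(\phi'-I).
\]
Applying \eqref{leibniz} to the last term, we get for $m<k$
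\begin{align*}
|\psi'-I|_m&\le\big[(p-1)+a+(m+1)\,a\,(p-1)\big]\,m!\,p^m\\
&=\big[(q-1)+ma\,(p-1)\big]\,m!\,p^m\\
&\le(q-1)(1+ma)\,m!\,p^m\;\le\;(q-1)\,m!\,q^m,
\end{align*}
since $p\le q$ and $1+ma\le(1+a)^m$. This is \eqref{hyp} for $\psi$ and $q$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof in~\cite{CGRS} treats $k=1$ by expanding a product of $L$ operators. For $k\ge2$, it applies Fa\`a di Bruno's formula inside inductions on $k$ and $L$, handles $L=2$ and $L\ge3$ separately, and distinguishes singleton blocks from larger ones. Each larger block contributes a surplus factor of at most $s$, which is discarded using $s\le1$. The sum over partitions then produces $M_k$.

The proof above treats all $k\ge1$ alike and consists of two applications of \eqref{leibniz}. Partitions occur only in the definition of $M_k$, which is needed to compare the two results. Using $p$ in place of $s$ lets the one surplus term, $ma(p-1)$, be absorbed by Bernoulli's inequality, so smallness plays no role.

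The factor $(k-1)!$ in the first inequality of \eqref{new} is the best one valid for all domains; see Appendix~\ref{app}. We do not claim that it is optimal on a fixed domain or under the restriction $s\le1$.

\section{Conclusion}

The depth-independent estimate of~\cite{CGRS} follows from the product rule once the induction is run on $\phi'-I$ with the weights $m!\,p^m$. It holds for arbitrary $C^k$ self-maps of a convex body, with $(k-1)!$ in place of $M_k$ and without a bound on the size of the layers.

\appendix
\section{Sharpness of the constant}\label{app}

This appendix is not needed for any of the proofs above. Fix $k\ge1$, and suppose that $\|\phi-\id_\Omega\|_{C^k}\le C\,p^{k-1}(p-1)$ for all compact intervals $\Omega$ and all networks with layers in $\Diff_\partial(\Omega)$. We show that $C\ge(k-1)!$.

Choose a smooth $\chi\colon\R\to[0,1]$ with $\chi(-1)=0$ and $\chi=1$ on $[-\frac12,0]$. On $\Omega:=[-R,0]$, let $h(x):=\chi(x/R)(e^x-1)$. Then $|h|\le1$. The derivatives of $h$ of orders $1,\dots,k$ equal $e^x$ on $[-R/2,0]$, and tend to zero uniformly on $[-R,-R/2]$ as $R\to\infty$. We can thus fix $R$ with $\|h\|_{C^k}=1$.

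For $L>s>0$, take $f_1=\cdots=f_L=(s/L)h$. The layers lie in $\Diff_\partial(\Omega)$ by Lemma~\ref{boundary}, and $p\le e^s$. Near its fixed point $0$, the network $\phi$ consists of $L$ Euler steps for $\dot z=e^z-1$. The time-$s$ flow of this equation is
\[
\Phi_s(z)=-\log\big(1-e^s(1-e^{-z})\big),
\]
because $w=1-e^{-z}$ satisfies $\dot w=w$. For fixed $s$, the Euler approximations converge to $\Phi_s$ uniformly on a small complex disk about $0$. By Cauchy's formula, $\phi^{(k)}(0)\to\Phi_s^{(k)}(0)$ as $L\to\infty$, whence $\Phi_s^{(k)}(0)\le1+Ce^{ks}$. As $s\to\infty$, the functions $\Phi_s(e^{-s}z)$ converge to $-\log(1-z)$ uniformly for $|z|\le\frac12$. Thus $e^{-ks}\Phi_s^{(k)}(0)\to(k-1)!$, and $C\ge(k-1)!$ follows.

\end{document}
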